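# Consistent Estimation of the Number of Components with Infinite Mixture Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet and Pitman–Yor process mixtures create spurious small clusters: on data from a finite mixture, the posterior on the number of clusters does not concentrate at the true value. For Gaussian kernels, the known remedies abandon the infinite prior, let it depend on the sample size, or post-process the posterior. We show that none of this is necessary. Redrawing the concentration parameter of one randomly chosen stick gives a fixed prior that is equivalent to the Pitman–Yor process, arbitrarily close to it in total variation, and consistent in probability. This holds for regular exponential families on compact parameter sets, including Gaussians with unknown means and covariances. We characterize exactly which redrawing laws give consistency. The posterior error can be made $O_P(1/\log\log n)$, and no infinite species sampling prior improves the exponent of $\log\log n$. For Gaussian kernels, no such prior is almost surely consistent.

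## 1. Introduction

Many clustering tasks require the number of groups to be learned from the data. A standard Bayesian approach places an infinite prior on the mixing measure, usually the Dirichlet process [6, 18] or the Pitman–Yor process [15], and reports the number $K_n$ of components occupied by the $n$ observations.

Miller and Harrison [10, 11] proved that this procedure is inconsistent. If the data come from a mixture of $t$ components, the posterior probability of $K_n=t$ does not tend to one. Alamichel et al. [1] extended the result to Gibbs-type priors, and Ascolani [2] recently studied the posterior of the mixing measure itself. In the positive direction, Ascolani, Lijoi, Rebaudo and Zanella [3] showed that a hyperprior on the concentration parameter can restore consistency. Their well-specified results concern kernels with bounded support, and so exclude Gaussian mixtures.

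For Gaussian kernels, the available remedies change the problem. One can use a prior supported on finite mixtures [12], let the prior depend on $n$ [13, 19], or merge and truncate posterior samples [8]. The closest construction to ours is the quasi-Bernoulli process of Zeng, Miller and Duan [19]. It shrinks the remaining stick by a small factor at random times, and is consistent when that factor tends to zero fast enough with $n$. To our knowledge, it has remained open whether any fixed prior with infinitely many atoms is consistent for Gaussian mixtures.

This paper answers that question. Consistency in probability is possible, and can be obtained by drawing a fresh concentration parameter for a single stick. The resulting prior keeps every almost sure property of the Pitman–Yor process, including the power-law growth of $K_n$. We also prove two limitations that apply to all infinite species sampling priors: convergence is necessarily very slow, and for Gaussian kernels it cannot be almost sure.

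Section 2 presents the prior, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendix.

## 2. Stick-breaking with redrawn sticks

Table 1 lists the main notation. Constants $c,C>0$ may change from line to line and never depend on $n$.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $[N]$ | the set $\{1,\dots,N\}$ |
| $f_G=\int k_\theta\,G(d\theta)$ | mixture density with mixing measure $G$ |
| $G_0,\ f_0,\ P_0$ | true mixing measure, density, and law of the i.i.d. data |
| $t,\quad D=t(d+1)-1$ | true numbers of components and of free parameters |
| $\Pi,\quad \Pi_n$ | joint law of the Bayesian model, and posterior given $X_1,\dots,X_n$ |
| $w_j,\quad R_j=1-\sum_{i\le j}w_i$ | weights and remaining mass |
| $q_n=\Pi(K_n=1)$ | prior probability of a single cluster |
| $F(x)=\Pi(\max_j w_j\ge 1-x)$ | prior probability of a dominant atom |

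We first specify the kernels.

**Definition 1.**

1. A *kernel family* is an exponential family $k_\theta(x)=\exp(\theta\cdot T(x)-A(\theta))$ of densities with respect to a $\sigma$-finite measure $\nu$. Here $\theta$ ranges over the interior $U\subset\mathbb R^d$ of the natural parameter space.
2. The family is *regular* if, for every $s$ and all distinct $\theta_1,\dots,\theta_s\in U$, the $s(d+1)$ functions $k_{\theta_i}$ and $\partial_l k_{\theta_i}$ are linearly independent in $L^1(\nu)$.

Regularity is first-order identifiability [9]. It holds for multivariate Gaussians with known or unknown covariance, and for the Poisson and exponential families.

Throughout, we fix a regular family and a compact set $\Theta\subset U$ with nonempty interior. The base measure $H$ has a Lebesgue density on $\Theta$ that is bounded above and away from zero. A *finite mixture of order $t$* is a measure $G_0=\sum_{j\le t}p_j\delta_{\theta_j^0}$ with positive weights summing to one and distinct atoms in the interior of $\Theta$.

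### 2.1. Species sampling and Pitman–Yor mixtures

A *species sampling prior* draws $G=\sum_j w_j\delta_{\theta_j}$, where $\sum_jw_j=1$ and the $\theta_j$ are i.i.d. from $H$, independently of the weights. It is *infinite* if almost surely infinitely many weights are positive. Labels $z_i$ are drawn independently from $(w_j)$, the observation $X_i$ has density $k_{\theta_{z_i}}$, and $K_n$ is the number of distinct labels among $z_1,\dots,z_n$.

**Definition 2.** The prior is *consistent* if $\Pi_n(K_n=t)\to1$ in $P_0$-probability for every $t\ge1$ and every finite mixture $G_0$ of order $t$.

A stick-breaking prior sets $w_j=V_jR_{j-1}$, with $R_0=1$. For $0\le\sigma<1$ and $\alpha>-\sigma$, the Pitman–Yor process $\mathrm{PY}(\sigma,\alpha)$ uses independent sticks $V_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma)$. The case $\sigma=0$ is the Dirichlet process.

### 2.2. Redrawn sticks

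Let $g$ be a positive $C^1$ probability density on $(0,1)$ such that, for some $B,b_0>0$,
$$
v(1-v)|g'(v)|\le B\,g(v),\qquad \int_0^x g\le Bx^{b_0}\qquad(0<v,x<1). \tag{1}
$$
Let $\mathcal J$ be a random set of positive integers with $\Pi(j\in\mathcal J)>0$ for every $j$. Algorithm 1 defines the *redrawn-stick prior*.

> **Algorithm 1. Drawing $G$ from the redrawn-stick prior.**
>
> 1. Draw $\mathcal J$.
> 2. Independently for each $j$, draw $V_j\sim g$ if $j\in\mathcal J$, and $V_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma)$ otherwise.
> 3. Draw the atoms $\theta_j$ independently from $H$.
> 4. Return $G=\sum_jV_jR_{j-1}\delta_{\theta_j}$.

The weights are positive and sum to one almost surely, by (7) below. Nothing in the construction depends on $n$ or on the data. We write
$$
L(x)=\int_{1-x}^1g
$$
for the probability that a redrawn stick leaves at most a fraction $x$ of the remaining mass.

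Our main example gives each redrawn stick its own random concentration parameter $\xi$:
$$
V\mid \xi\sim\mathrm{Beta}(1,\xi),\qquad \xi=e^{1-1/W},\qquad W\sim\mathrm{Uniform}(0,1). \tag{2}
$$

## 3. Theoretical results

Consistency is governed by the following property of a nondecreasing function $\Phi$ on $(0,1)$:
$$
\Phi>0\quad\text{and}\quad \Phi(x^2)/\Phi(x)\longrightarrow1\quad\text{as }x\to0. \tag{S}
$$
By iteration and monotonicity, (S) implies $\Phi(x^\lambda)/\Phi(x)\to1$ for every $\lambda>0$. Iterating $\Phi(x^2)\ge\Phi(x)/2$ also gives $\Phi(x)\ge c/\log(1/x)$ for small $x$.

### 3.1. Localization of the prior

Fix a finite mixture $G_0$ of order $t$. We first reduce the data to finitely many bounded statistics.

**Lemma 1.** *There is a bounded measurable map $\psi$, with values in a finite-dimensional Euclidean space, such that $\Psi(\theta)=\int\psi k_\theta\,d\nu$ and $\Psi(G)=\int\Psi\,dG$ have the following properties.*

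*(a) $\Psi$ is injective on finite positive measures on $\Theta$ with at most $t+1$ support points.*

*(b) For each $\delta>0$ there are $c,\rho_0>0$ such that*
$$
\Big|\sum_{l=1}^t a_l\Psi(\theta_l)-\sum_{l=1}^t a_l'\Psi(\theta_l')\Big|\ge c\sum_{l=1}^t\big(|a_l-a_l'|+a_l'|\theta_l-\theta_l'|\big)
$$
*whenever all points lie in $\Theta$, the $\theta_l$ are pairwise at least $\delta$ apart, $|\theta_l-\theta_l'|\le\rho_0$, and $a_l,a_l'\ge0$.*

*(c) There are $C,\lambda\ge1$ such that, for all $a_l,a_l'\in[0,1]$ and $\theta_l,\theta_l'\in\Theta$,*
$$
\Big(a_0\prod_{l=0}^t|\theta_0-\theta_l'|\Big)^{\lambda}\le C\Big|\sum_{l=0}^t a_l\Psi(\theta_l)-\sum_{l=0}^t a_l'\Psi(\theta_l')\Big|.
$$

Define
$$
\Delta=|\Psi(G)-\Psi(G_0)|,\qquad \Lambda_n=\prod_{i\le n}\frac{f_G(X_i)}{f_0(X_i)},\qquad Z_n=\int\Lambda_n\,\Pi(dG).
$$
For an event $E$ determined by $X_1,\dots,X_n$ and any event $\mathcal B$ of the model, Bayes' formula gives
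$$
\mathbb E_0\big[\mathbf 1_E\,Z_n\,\Pi_n(\mathcal B)\big]=\Pi(E\cap\mathcal B). \tag{3}
$$
We apply this identity to
$$
E_M=\Big\{\Big|\frac1n\sum_{i\le n}\psi(X_i)-\Psi(G_0)\Big|\le \frac M{\sqrt n}\Big\}.
$$
The next lemma is a version of the standard prior-mass and testing bounds [7].

**Lemma 2.** *Let $\mathcal B$ be an event determined by the weights and atoms.*

*(a) If $\Pi(\mathcal B)>0$ and $\mathrm{KL}(f_0,f_G)\le C_0/n$ on $\mathcal B$, then for all $x>0$,*
$$
P_0\Big(\int_{\mathcal B}\Lambda_n\,d\Pi\le e^{-x}\Pi(\mathcal B)\Big)\le\frac{C_0+1}{x}.
$$

*(b) We have $P_0(E_M^c)\le C/M^2$ and $\Pi(E_M\mid G)\le C_Me^{-cn\Delta^2}$. If $\Pi(\mathcal B,\Delta\le\rho)\le b\rho^D$ for all $\rho>0$, then $\Pi(E_M\cap\mathcal B)\le C_M\,b\,n^{-D/2}$.*

Fitting $G_0$ with the first $t$ atoms costs prior mass of order $n^{-D/2}$. The following proposition shows that a fit which gives appreciable mass to later atoms costs polynomially more. Comparisons of this kind underlie the analysis of overfitted finite mixtures in [17].

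**Proposition 1.** *Let $r_n=n^{-1/2}\log n$. For every redrawn-stick prior there is $\gamma>0$ such that*
$$
\Pi\big(\Delta\le r_n,\ R_t>n^{-\gamma}\big)=O(n^{-D/2-\gamma}).
$$

**Remark 1.** The proposition needs neither second-order identifiability nor identifiability of infinite mixtures. Both fail for Gaussians with unknown means and variances.

### 3.2. Consistency and impossibility results

We begin with a necessary condition, which places no restriction on the law of the weights.

**Theorem 1.** *Consider any species sampling prior and any finite mixture $G_0$ of order one.*

1. *If $\Pi_n(K_n=1)\to1$ in $P_0$-probability, then $F$ satisfies (S).*
2. *If the prior is infinite, there is no $\eta>0$ for which $\Pi_n(K_n\ne1)=O_P\big((\log\log n)^{-1-\eta}\big)$.*

Our main result shows that, for redrawn sticks, the same condition is sufficient at every order.

**Theorem 2.** *A redrawn-stick prior is consistent if and only if $L$ satisfies (S). In that case, for every finite mixture of order $t$ there is $\gamma\in(0,1)$ such that*
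$$
\Pi_n(K_n\ne t)=O_P\left(\frac{L(n^{-\gamma})}{L(n^{-2})}-1+n^{-\gamma}\right). \tag{4}
$$

**Corollary 1.** *Fix $\mathrm{PY}(\sigma,\alpha)$ and $\eta\in(0,1)$. Let $\mathcal J$ be empty with probability $1-\eta$ and equal to $\{j\}$ with probability $\eta2^{-j}$, and use the redrawing law (2). The resulting prior is infinite, mutually absolutely continuous with $\mathrm{PY}(\sigma,\alpha)$, and within total variation distance $\eta$ of it. For every finite mixture of order $t$,*
$$
\Pi_n(K_n\neq t)=O_P(1/\log\log n).
$$

By Theorem 1, the exponent of $\log\log n$ is optimal among infinite species sampling priors. For Gaussian kernels the mode of convergence cannot be strengthened either.

**Theorem 3.** *Let the kernel be Gaussian, with known or unknown covariance, and consider any infinite species sampling prior. For $H$-almost every $\theta^0$, if the data are i.i.d. from $k_{\theta^0}$, then*
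$$
\liminf_{n\to\infty}\Pi_n(K_n=1)=0\quad\text{almost surely}.
$$

### 3.3. A practical criterion

The necessary condition can be tested on the prior law of the partition. Since $q_n=\mathbb E\sum_jw_j^n$,
$$
(1-1/n)F(n^{-2})\le q_n\le F(x)+e^{-(n-1)x}\qquad(0<x<1). \tag{5}
$$
If $F$ satisfies (S), taking $x=n^{-1/2}$ gives $q_n\sim F(1/n)$. Every consistent prior must therefore satisfy
$$
\Pi(K_{n^2}=1\mid K_n=1)=q_{n^2}/q_n\longrightarrow1. \tag{6}
$$
After $n$ observations in one cluster, the prior must predict that no second cluster appears among the first $n^2$.

## 4. Examples

For $\mathrm{PY}(\sigma,\alpha)$ we have $q_n=\prod_{i<n}(i-\sigma)/(i+\alpha)$. When $\sigma=0$ and $\alpha$ has a Gamma hyperprior of shape $s$, the substitution $\alpha=y/\log n$ gives $q_n\sim C(\log n)^{-s}$. Table 2 compares these priors with ours using (6).

**Table 2.** Three infinite priors.

| Prior | Order of $q_n$ | $\lim q_{n^2}/q_n$ | Consistent |
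|---|---|---|---|
| $\mathrm{PY}(\sigma,\alpha)$ | $n^{-\alpha-\sigma}$ | $0$ | no |
| Dirichlet process with Gamma hyperprior | $(\log n)^{-s}$ | $2^{-s}$ | no |
| Prior of Corollary 1 | $1/\log\log n$ | $1$ | yes |

The first and third priors have the same null sets. Under both, $K_n/\log n\to\alpha$ almost surely when $\sigma=0$, and $K_n/n^\sigma$ has a positive finite limit when $\sigma>0$ [14]. Thus the almost sure growth of $K_n$ under a prior does not determine whether that prior is consistent.

## 5. Conclusion

A fixed infinite prior can recover the number of components of every finite mixture from a regular family, and one redrawn stick is enough. Condition (S) characterizes the redrawing laws that achieve this. The slow rate, and for Gaussian kernels the failure of almost sure convergence, are shared by all infinite species sampling priors.

Our results assume a correctly specified kernel and a compact parameter set. Extending them to base measures with unbounded support is left for future work.

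## Appendix A. Proof of Lemma 1

Since $U$ is open and convex, there is a compact convex polytope $\Theta'$ with $\Theta\subset\Theta'\subset U$. The map $\theta\mapsto k_\theta\in L^1(\nu)$ extends holomorphically to a complex neighborhood of $\Theta'$.

Fix $s\le2t+2$. For each list of $s(d+1)$ bounded real functions, form the determinant of their pairings with the functions $k_{\theta_i}$ and $\partial_lk_{\theta_i}$, $i\le s$. These determinants are holomorphic on a common neighborhood of $(\Theta')^s$. By regularity, they have no common zero at a tuple of distinct points of $\Theta'$.

On a compact set, the common zero set of any family of holomorphic functions equals that of a finite subfamily [5, §5.7]. Let $\psi$ collect the bounded functions used by these finite subfamilies, for all $s\le 2t+2$. Then the vectors $\Psi(\theta_i)$ and $\partial_l\Psi(\theta_i)$ are linearly independent for any $2t+2$ or fewer distinct points of $\Theta'$. This proves (a), even on $\Theta'$.

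By Taylor's formula, the difference in (b) equals
$$
\sum_l\big[(a_l-a_l')\Psi(\theta_l)+a_l'\,\nabla\Psi(\theta_l)(\theta_l-\theta_l')\big]+O\Big(\sum_la_l'|\theta_l-\theta_l'|^2\Big).
$$
Linear independence is uniform on the compact set of $\delta$-separated tuples. The remainder is absorbed when $\rho_0$ is small, which proves (b).

For (c), we use the Łojasiewicz inequality [4, Theorem 6.4]: if $u,v$ are continuous subanalytic functions on a compact subanalytic set and $u=0$ implies $v=0$, then $|v|^\lambda\le C|u|$ for some $C,\lambda\ge1$. Take for $u$ the norm on the right of (c), with all atoms in $\Theta'$, and take $v=a_0\prod_l|\theta_0-\theta_l'|$. If $u=0$, the two measures coincide by (a). Then either $a_0=0$ or $\theta_0$ is one of the $\theta_l'$, so $v=0$. ∎

## Appendix B. Proof of Lemma 2

(a) For $G$ in $\mathcal B$,
$$
\mathbb E_0(-\log\Lambda_n)_+=n\,\mathrm{KL}(f_0,f_G)+\mathbb E_0(\log\Lambda_n)_+\le C_0+\mathbb E_0\Lambda_n=C_0+1.
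$$
By Jensen's inequality, $-\log\int\Lambda_n\,d\Pi(\cdot\mid\mathcal B)\le\int(-\log\Lambda_n)_+\,d\Pi(\cdot\mid\mathcal B)$. Markov's inequality gives the claim.

(b) The first bound is Chebyshev's inequality. Hoeffding's inequality, applied to each coordinate of $\psi$, gives
$$
\Pi(E_M\mid G)\le Ce^{-c(\sqrt n\Delta-M)_+^2}\le C_Me^{-cn\Delta^2/2}.
$$
Finally,
$$
\int_{\mathcal B}e^{-cn\Delta^2}d\Pi=\int_0^\infty2cn\rho\,e^{-cn\rho^2}\,\Pi(\mathcal B,\Delta\le\rho)\,d\rho\le Cb\,n^{-D/2}.\qquad∎
$$

## Appendix C. Proof of Proposition 1

We condition on $\mathcal J$, and all bounds are uniform in $\mathcal J$. Let $g_j$ be the density of $V_j$. By (1) and the form of the Beta density, $v(1-v)|g_j'(v)|\le Cj\,g_j(v)$. There is also $b_1>0$ such that $\Pi(V_j\le x)\le Cx^{b_1}$ for $j\le t$.

Set $b=1/(4\lambda)$, with $\lambda$ from Lemma 1(c). Set $N=\lceil n^a\rceil$, where $a>0$ will be chosen last.

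**Step 1: the remaining mass is small.** Fix an integer $m\ge1$. A Beta stick satisfies
$$
\mathbb E(1-V_j)^m=\prod_{i=0}^{m-1}\Big(1-\frac{1-\sigma}{\alpha+j\sigma+1-\sigma+i}\Big)\le e^{-m(1-\sigma)/j}
$$
for all large $j$. A redrawn stick satisfies the same bound for large $j$, because its moment is a constant below one. Hence
$$
\mathbb E R_N^m\le C_mN^{-m(1-\sigma)}. \tag{7}
$$
Taking $m$ large shows that $\Omega=\{R_N\le N^{-(1-\sigma)/2}\}$ satisfies $\Pi(\Omega^c)=O(n^{-D})$.

**Step 2: there are $t$ separated atoms.** For $I\subset[N]$ with $|I|=t$, define
$$
S_I=\{w_i\ge\delta/N\text{ for }i\in I,\ \ |\theta_i-\theta_j|\ge\delta\text{ for distinct }i,j\in I\},
$$
$$
S_I'=\{w_i\ge\delta/(2N)\text{ for }i\in I\}.
$$
We claim that for a small constant $\delta$ and large $n$, some $S_I$ holds on $\Omega\cap\{\Delta\le r_n\}$.

The atoms with $j\le N$ and $w_j\ge\delta/N$ carry mass at least $1-\delta-R_N>0$. Select a maximal $\delta$-separated subset of them, and suppose it has fewer than $t$ elements. Move each of these atoms to a selected atom within distance $\delta$, and move all other mass to any selected atom. This changes $\Psi(G)$ by at most $C(\delta+R_N)$. However, by Lemma 1(a) and compactness, $\Delta$ is bounded away from zero on probability measures with fewer than $t$ support points. This contradiction proves the claim.

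**Step 3: a conditional density bound.** Fix $I$, let $i^*=\max I$, and let $\mathcal F_I$ be generated by $(w_j,\theta_j)_{j\notin I}$. Given $\mathcal F_I$, the weights indexed by $I$ have a fixed sum. Their $(t-1)$-dimensional conditional density is proportional to
$$
\prod_{j\le N}\frac{g_j(w_j/R_{j-1})}{R_{j-1}}. \tag{8}
$$
Start from a point with $w_i\ge\delta/N$ for all $i\in I$. Perturb these weights by at most $N^{-3}$ each, preserving their sum. For large $n$ the perturbed point lies in $S_I'$.

For $j\ge i^*$, the value $R_j$ is unchanged. For $j<i^*$, we have $R_j\ge w_{i^*}\ge\delta/N$. Thus every $w_j$ and $R_j$ changes by a factor $1+O(N^{-2})$. It follows that $\log(V_j/(1-V_j))=\log(w_j/R_j)$ changes by $O(N^{-2})$, and $\log g_j(V_j)$ by $O(jN^{-2})$. So (8) changes by a bounded factor.

Integrating over the perturbations shows that the conditional density at the starting point is at most $CN^{3t}\,\Pi(S_I'\mid\mathcal F_I)$. When $t=1$ there is no free weight, and the same bound holds with the density read as $1$.

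**Step 4: a small-ball bound.** Given $\mathcal F_I$, let $\mathcal W_I$ be the set of values of $(w_i,\theta_i)_{i\in I}$, with the prescribed total weight, for which $S_I$ holds and $\Delta\le r_n$. Let $A_I\in\mathcal F_I$ be the event that $\mathcal W_I$ is nonempty.

Partition $\Theta^t$ into a bounded number of cells of diameter at most $\rho_0$. By Lemma 1(b), two points of $\mathcal W_I$ whose atoms lie in the same cell differ by $O(r_n)$ in their weights and by $O(Nr_n)$ in their atoms. So $\mathcal W_I$ has $D$-dimensional volume $O(N^{td}r_n^D)$. Together with Step 3 and the bounded density of $H$, this gives, for every $\mathcal B\in\mathcal F_I$,
$$
\Pi(S_I,\ \Delta\le r_n,\ \mathcal B)\le CN^{3t+td}\,r_n^D\;\Pi(S_I'\cap A_I\cap\mathcal B). \tag{9}
$$

**Step 5: an extra heavy atom is unlikely.** Let $j\in[N]\setminus I$. Condition on all the variables generating $\mathcal F_I$ except $\theta_j$, and suppose $w_j>n^{-b}$. Let $Y$ be the set of values of $\theta_j$ for which $A_I$ holds.

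If $Y$ is nonempty, fix $\theta_0'\in Y$ and a corresponding point of $\mathcal W_I$, with atoms $\theta_1',\dots,\theta_t'$. Any $\theta\in Y$ also has a corresponding point. The two resulting measures on the indices $I\cup\{j\}$ have $\Psi$-values within $2r_n$ of each other. Lemma 1(c) gives
$$
\prod_{l=0}^t|\theta-\theta_l'|\le Cn^br_n^{1/\lambda}\le Cn^{-b/2}.
$$
Hence $Y$ is covered by $t+1$ balls of radius $Cn^{-b/(2t+2)}$, and
$$
\Pi(A_I,\ w_j>n^{-b})\le Cn^{-b/(2t+2)}. \tag{10}
$$

**Step 6: an early light atom is unlikely.** If $I\ne[t]$, the smallest index $j\notin I$ satisfies $j\le t$ and $j<i^*$. On $S_I'$ we then have $R_{j-1}\ge\delta/(2N)$, so
$$
\Pi(S_I',\ w_j\le n^{-b})\le\Pi(V_j\le2Nn^{-b}/\delta)\le C(Nn^{-b})^{b_1}. \tag{11}
$$

**Step 7: conclusion.** Insert (10) and (11) into (9), and sum over $I$ and $j$. The events excluded in this way have total probability at most
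$$
CN^{4t+td}r_n^D\Big(Nn^{-b/(2t+2)}+(Nn^{-b})^{b_1}\Big). \tag{12}
$$
On the rest of $\Omega\cap\{\Delta\le r_n\}$, the set from Step 2 is $I=[t]$, and $w_j\le n^{-b}$ for $t<j\le N$. There,
$$
R_t\le Nn^{-b}+N^{-(1-\sigma)/2}.
$$
Choose $a$ small and then $\gamma\in(0,1/2)$ small. Then (12) is $O(n^{-D/2-\gamma})$, and the last bound is at most $n^{-\gamma}$ for large $n$. ∎

## Appendix D. Proof of Theorem 1

Write $f_0=k_{\theta^0}$ and $m_n=\int\prod_{i\le n}(k_\theta/f_0)(X_i)\,H(d\theta)$. The posterior odds against one cluster are
$$
O_n=\frac{\Pi_n(K_n>1)}{\Pi_n(K_n=1)}=\frac{Z_n-q_nm_n}{q_nm_n}.
$$
Lemma 1(a,b) gives $H(|\Psi(\theta)-\Psi(\theta^0)|\le\rho)\le C\rho^d$. Applying (3) and Lemma 2(b) to the one-atom prior yields $m_n=O_P(n^{-d/2})$. For both parts of the theorem we may assume $O_n\to0$ in probability.

**Step 1: $q_n$ decays more slowly than any power.** We split off one observation, as in [10, 11]. For $n\ge3$, each of the $n$ partitions into a singleton and its complement has prior probability $\mathbb E\sum_jw_j^{n-1}(1-w_j)=q_{n-1}-q_n$. With $k^*=\max_{\theta\in\Theta}k_\theta$, this gives
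$$
O_n\ge\Big(\frac{q_{n-1}}{q_n}-1\Big)\sum_{i\le n}\frac{f_H(X_i)}{k^*(X_i)}.
$$
The summands lie in $(0,1]$. By the law of large numbers, $q_{n-1}/q_n-1=o(1/n)$, and so $q_n=n^{-o(1)}$. By (5), for every $\beta'\in(0,1)$ and large $n$,
$$
0<q_n\le2F(n^{-\beta'}). \tag{13}
$$

**Step 2: a small extra mass barely changes the likelihood.** Let $\varepsilon=1-\max_jw_j$, and let $\theta$ be the location of the first heaviest atom. Then $G=(1-\varepsilon)\delta_\theta+\varepsilon G'$ for a probability measure $G'$ on $\Theta$, and $\theta\sim H$ independently of $\varepsilon$.

Choose $\kappa\in(0,1)$ such that $\theta^0+(1+\kappa)(\theta'-\theta)$ stays in a compact subset of $U$ for all $\theta'\in\Theta$ and all $\theta$ near $\theta^0$. Put $y=f_{G'}/k_\theta$. Jensen's inequality gives $\mathbb E_0y^{1+\kappa}\le C$. Moreover,
$$
\mathbb E_0y=\int e^{A(\theta^0+\theta'-\theta)-A(\theta^0)-A(\theta')+A(\theta)}\,G'(d\theta')=1+O(|\theta-\theta^0|).
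$$
We have $f_G=k_\theta(1+\varepsilon(y-1))$, and $\log(1+z)\ge z-|z|^{1+\kappa}$ for $z\ge-1/2$. Therefore, for $\varepsilon\le1/2$,
$$
\mathrm{KL}(f_0,f_G)\le C\big(|\theta-\theta^0|^2+\varepsilon|\theta-\theta^0|+\varepsilon^{1+\kappa}\big).
$$
With $\beta=1/(1+\kappa)\in(1/2,1)$, this is at most $C/n$ when $|\theta-\theta^0|\le n^{-1/2}$ and $\varepsilon\le n^{-\beta}$.

**Step 3: a lower bound on the odds.** Fix $\beta'\in(\beta,1)$. Let $\mathcal B_n=\{n^{-\beta'}<\varepsilon\le n^{-\beta}\}$ and $b_n=\Pi(\mathcal B_n)$. By Step 2 and Lemma 2(a), with probability at least $3/4$,
$$
Z_n\Pi_n(\mathcal B_n)\ge c\,b_nn^{-d/2}.
$$
On the other hand,
$$
Z_n\Pi_n(\mathcal B_n,\ K_n=1)\le m_nb_n\exp\big(-(n-1)n^{-\beta'}\big).
$$
Subtract the second bound from the first, and use $m_n=O_P(n^{-d/2})$ and (13). For large $n$, with probability at least $1/2$,
$$
O_n\ge c\,\frac{b_n}{q_n}\ge c'\Big(\frac{F(n^{-\beta})}{F(n^{-\beta'})}-1\Big). \tag{14}
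$$

**Step 4: conclusion.** The right side of (14) is deterministic, so it tends to zero. By monotonicity, $F(x^s)/F(x)\to1$ for each $s\in(1,\beta'/\beta)$. Iteration gives (S), which proves part 1.

Suppose the rate in part 2 holds. Then (14) gives
$$
F(n^{-\beta})\le\big(1+C(\log\log n)^{-1-\eta}\big)F(n^{-\beta'}).
$$
Take $n_1$ large and $n_{k+1}=\lfloor n_k^{\beta'/\beta}\rfloor$. Then $\log\log n_k\ge ck$ and $n_{k+1}^{-\beta}\ge n_k^{-\beta'}$, so
$$
F(n_{k+1}^{-\beta})\ge\frac{F(n_k^{-\beta})}{1+Ck^{-1-\eta}}.
$$
The product of the denominators converges. Hence $\Pi(\max_jw_j=1)=\lim_{x\to0}F(x)>0$, and the prior is not infinite. ∎

## Appendix E. Proof of Theorem 2

**Necessity.** If $\max_jw_j\ge1-x$, then $V_1\ge1-x$ or $V_1\le x$. Conversely, $V_1\ge1-x$ implies $\max_jw_j\ge1-x$. Hence
$$
F(x)=\Pi(1\in\mathcal J)L(x)+O(x^c).
$$
If the prior is consistent, $F$ satisfies (S) by Theorem 1, so $F(x)\ge c/\log(1/x)$ for small $x$. Then $F\sim\Pi(1\in\mathcal J)L$, and $L$ satisfies (S).

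**Sufficiency.** Put $\varepsilon=1-V_t$ and $u=(w_1,\dots,w_{t-1},R_{t-1})$. Then
$$
G=\sum_{j<t}u_j\delta_{\theta_j}+u_t\big((1-\varepsilon)\delta_{\theta_t}+\varepsilon G'\big),
$$
where $G'$ is built from the later sticks and atoms. Given $\mathcal J$, the variables $u$, $(\theta_j)_{j\le t}$, $\varepsilon$ and $G'$ are independent. Let $p_*=\min_jp_j$. On $\{\min_ju_j\ge p_*/2\}$, the density of $u$ is bounded above and away from zero, uniformly in $\mathcal J$.

*Lower bound on $Z_n$.* Consider the event
$$
|u-p|\le n^{-1/2},\qquad\max_{j\le t}|\theta_j-\theta_j^0|\le n^{-1/2},\qquad\varepsilon\le n^{-2}.
$$
Since $\Pi(t\in\mathcal J)>0$, its probability is at least $c\,n^{-D/2}L(n^{-2})$. On this event $f_G\ge(1-\varepsilon)\sum_ju_jk_{\theta_j}$, and the log-sum inequality gives
$$
\mathrm{KL}(f_0,f_G)\le-\log(1-\varepsilon)+\mathrm{KL}(p,u)+\sum_jp_j\,\mathrm{KL}(k_{\theta_j^0},k_{\theta_j})\le C/n.
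$$
By Lemma 2(a),
$$
1/Z_n=O_P\big(n^{D/2}/L(n^{-2})\big). \tag{15}
$$

*A small-ball bound without polynomial loss.* Let $\gamma_0$ be the exponent from Proposition 1, and let $\mathcal B_n=\{\Delta\le r_n,\ R_t\le n^{-\gamma_0}\}$. By Lemma 1(a) and compactness, $(w_j,\theta_j)_{j\le t}$ is within $o(1)$ of a permutation of $(p_j,\theta_j^0)_{j\le t}$, uniformly on $\mathcal B_n$. For large $n$, on $\mathcal B_n$ we therefore have
$$
\min_{j\le t}w_j\ge p_*/2,\qquad \varepsilon=R_t/R_{t-1}\le n^{-\gamma_0/2}.
$$
Fix $\varepsilon$ and $G'$. Take two values $(u,\theta)$ and $(u',\theta')$ for which $\mathcal B_n$ holds and which lie near the same permutation. By Lemma 1(b), their values of $\Psi(G)$ differ by at least
$$
c\big(|u-u'|+|\theta-\theta'|\big)-C\varepsilon|u_t-u_t'|\ge\frac c2\big(|u-u'|+|\theta-\theta'|\big).
$$
Summing over the $t!$ permutations gives, for every $\rho>0$,
$$
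\Pi(\mathcal B_n,\ \Delta\le\rho\mid\mathcal J,\varepsilon,G')\le C\rho^D\,\mathbf 1\{\varepsilon\le n^{-\gamma_0/2}\}. \tag{16}
$$

*Upper bound on the error.* We cover $E_M\cap\{K_n\ne t\}$ by four events.

1. The event $E_M\cap\{\Delta>r_n\}$ has probability at most $C_Me^{-c\log^2n}$, by Lemma 2(b).
2. The event $\{\Delta\le r_n,\ R_t>n^{-\gamma_0}\}$ has probability $O(n^{-D/2-\gamma_0})$, by Proposition 1.
3. Consider $\mathcal B_n\cap\{\varepsilon\le n^{-2},\ K_n\ne t\}$. Either some label exceeds $t$, or one of the first $t$ labels is unused. By (16), the probability is at most $Cr_n^D(n^{-1}+te^{-np_*/2})$.
4. By (16) and Lemma 2(b), the event $E_M\cap\mathcal B_n\cap\{\varepsilon>n^{-2}\}$ has probability at most $C_Mn^{-D/2}\,\Pi(n^{-2}<\varepsilon\le n^{-\gamma_0/2})$.

Separating the cases $t\in\mathcal J$ and $t\notin\mathcal J$ gives
$$
\Pi(n^{-2}<\varepsilon\le n^{-\gamma_0/2})\le L(n^{-\gamma_0/2})-L(n^{-2})+Cn^{-\gamma_0(\alpha+t\sigma)/2},
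$$
where $\alpha+t\sigma>0$. So, for a small enough $\gamma\le\gamma_0/2$,
$$
\Pi(E_M,\ K_n\ne t)\le C_Mn^{-D/2}\big(L(n^{-\gamma})-L(n^{-2})+n^{-2\gamma}\big).
$$
Combining this with (3), Markov's inequality, $P_0(E_M^c)\le C/M^2$ and (15), we obtain
$$
\Pi_n(K_n\ne t)=O_P\left(\frac{L(n^{-\gamma})-L(n^{-2})+n^{-2\gamma}}{L(n^{-2})}\right).
$$
Under (S) we have $L(n^{-2})\ge c/\log n$ and $L(n^{-\gamma})/L(n^{-2})\to1$. This proves (4) and consistency. ∎

## Appendix F. Proof of Corollary 1

The law (2) has density $g(v)=\mathbb E[\xi(1-v)^{\xi-1}]$, with $0<\xi\le1$. It is positive and smooth, and it satisfies $g(v)\le1/(1-v)$ and $0\le g'(v)\le g(v)/(1-v)$. So (1) holds.

Given $\mathcal J$, at most one stick has its law replaced by an equivalent law, and no stick is changed with probability $1-\eta$. This proves mutual absolute continuity and the total variation bound.

We have $\mathbb P(\xi\le e^{-y})=1/(1+y_+)$ for all real $y$. Let $\mathcal E$ be an independent standard exponential variable, and put $\ell=\log\log(1/x)$. Since $\log\mathcal E$ has exponentially decaying tails,
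$$
L(x)=\mathbb E\,x^\xi=\mathbb P(\xi<\mathcal Ee^{-\ell})=\mathbb E\,\frac1{1+(\ell-\log\mathcal E)_+}=\frac1\ell+O(\ell^{-2}).
$$
Replacing $x$ by a fixed power of $x$ shifts $\ell$ by a constant. Hence (S) holds, and (4) gives the stated rate. ∎

## Appendix G. Proof of Theorem 3

The proof uses a level-crossing argument for a likelihood-ratio martingale, of the kind developed by Robbins and Siegmund [16]. We first control the overshoot.

**Step 1: an overshoot inequality.** We claim that for each $\Gamma\ge2$ there is $C_\Gamma$ such that any two mixtures $f,\tilde f$ over $\Theta$ satisfy
$$
\int_{\{f>\Gamma\tilde f\}}f\le C_\Gamma\int_{\{f>\Gamma\tilde f\}}\tilde f. \tag{17}
$$
Take densities with respect to Lebesgue measure on the sample space $\mathbb R^m$. Some fixed ball has mass at least $3/4$ under every mixture, while $\{f>2\tilde f\}$ has $\tilde f$-mass at most $1/2$. The ball therefore contains a point $x_0$ with $f(x_0)\le2\tilde f(x_0)$.

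For a unit vector $e$, put
$$
h(s)=\log(f/\tilde f)(x_0+se),\qquad\varphi(s)=s^{m-1}f(x_0+se).
$$
The logarithmic derivative of a mixture is an average of those of its components. By compactness of $\Theta$,
$$
|h'(s)|\le C(1+s),\qquad(\log\varphi)'(s)\le\frac{m-1}s+C-cs.
$$
Suppose $h$ reaches $1+\log\Gamma$, and let $s_0$ be the first point where it does. Since $h(0)\le\log\Gamma$, the value $s_0$ is bounded away from zero. For a small constant $c_1$, the interval $J=[s_0-c_1/(1+s_0),\,s_0]$ lies in $[s_0/2,s_0]$, and $\log\Gamma<h\le1+\log\Gamma$ on $J$. For $s\in J$,
$$
\int_s^\infty\varphi\le\varphi(s)\int_0^\infty e^{(C-cs)v-cv^2/2}\,dv\le\frac{C\varphi(s)}{1+s}.
$$
Averaging over $s\in J$ gives $\int_{s_0}^\infty\varphi\le C\int_J\varphi$. Integrating over directions,
$$
\int_{\{f>\mathrm e\Gamma\tilde f\}}f\le C\int_{\{\Gamma\tilde f<f\le\mathrm e\Gamma\tilde f\}}f,
$$
and (17) follows with $C_\Gamma=(1+C)\,\mathrm e\,\Gamma$.

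**Step 2: the martingale.** Let $Q=\int k_\theta^{\otimes\infty}H(d\theta)$ and $\mathcal G_n=\sigma(X_1,\dots,X_n)$. Let $M_n$ be the ratio of the marginal densities of $X_1,\dots,X_n$ under $\Pi$ and under $Q$. It is a positive $Q$-martingale, and
$$
\Pi_n(K_n=1)=q_n/M_n.
$$
In particular $M_n\ge q_n>0$. Since the prior is infinite, $q_n\downarrow0$.

The increment $Y_n=M_n/M_{n-1}$ is the ratio of the two predictive densities at $X_n$. Both are mixtures over $\Theta$, so (17) gives
$$
\mathbb E_Q\big[Y_n\mathbf 1\{Y_n>\Gamma\}\mid\mathcal G_{n-1}\big]\le C_\Gamma\,Q(Y_n>\Gamma\mid\mathcal G_{n-1}). \tag{18}
$$

**Step 3: crossings recur.** For $k\ge1$, let $\tau_k=\inf\{n\ge k:M_n>\Gamma q_n\}$. If $n>k$ and $\tau_k\ge n$, then $q_n\le M_{n-1}\le\Gamma q_k$. In that case $Y_n>\Gamma$ forces $\tau_k=n$. By (18),
$$
\mathbb E_Q\big[M_n\mathbf 1\{\tau_k=n\}\mid\mathcal G_{n-1}\big]\le\Gamma(\Gamma+C_\Gamma)\,q_k\,Q(\tau_k=n\mid\mathcal G_{n-1}).
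$$
On $\{\tau_k>k\}$, optional stopping at $\tau_k\wedge n$ yields
$$
q_k\le M_k\le\Gamma(\Gamma+C_\Gamma)\,q_k\,Q(\tau_k\le n\mid\mathcal G_k)+\Gamma q_n.
$$
Letting $n\to\infty$ gives $Q(\tau_k<\infty\mid\mathcal G_k)\ge c_\Gamma>0$, with $c_\Gamma$ independent of $k$. The same bound is trivial on $\{\tau_k=k\}$.

For $j\ge k$ we have $\{\tau_j<\infty\}\subset\{\tau_k<\infty\}$, so $Q(\tau_k<\infty\mid\mathcal G_j)\ge c_\Gamma$. Lévy's zero–one law then gives $\tau_k<\infty$, $Q$-almost surely.

This holds for every $k$ and every integer $\Gamma\ge2$. Hence $\liminf_nq_n/M_n=0$, $Q$-almost surely. By the definition of $Q$, the same holds $k_{\theta^0}^{\otimes\infty}$-almost surely for $H$-almost every $\theta^0$. ∎
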